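# One Negated Literal Makes Evolving Conjunctions via Genetic Programming Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

Doerr, Lissovoi and Oliveto proved that RLS-GP with AND, OR, subtree deletion and a linear tree size limit evolves the conjunction of $n$ variables from the complete truth table in $O(n^2\log^2 n)$ expected iterations. We show that this result does not survive the addition of a single negated variable to the terminal set. The runtime becomes exponential with constant probability, with or without a size limit. For polynomial limits of at least $cn$, where $c$ is a sufficiently large constant, we determine the base of the exponential: the expected runtime is $(\kappa+o(1))^n$ for an explicitly defined constant $\kappa=3.51\ldots$. When all $n$ negated variables are available, and the limit is polynomial or absent, we prove that $2^n/n^{O(1)}$ iterations are needed with probability $1-O(\log^2(n)/n)$. This confirms the exponential expected runtime conjectured by the same authors. To obtain the exact base, we replace drift analysis with nearly invariant measures on syntax trees.

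## 1 Introduction

Genetic Programming (GP) searches for programs by modifying syntax trees and retaining those that behave more like the desired program [8]. Its user must choose the functions and terminals before knowing which of them are needed. It is therefore important to understand which superfluous components a GP system can tolerate.

Rigorous answers are available mainly for $\mathrm{AND}_n$, the conjunction of $n$ variables. The first analyses showed that it is evolved efficiently from the minimal components [10, 9], and a similar result was recently obtained for Cartesian GP [2]. Doerr, Lissovoi and Oliveto [3] added the superfluous function OR and allowed mutation to delete entire subtrees. For a limit of $\ell=(1+\Theta(1))n$ leaves, they proved that RLS-GP needs $O(\ell n\log^2 n)$ expected iterations on the complete truth table. They proposed negation as a next step.

Negated literals allow the system to build contradictions, which are wrong on only one input. With AND as the only function, leaf-only deletion and all $n$ negations, the resulting plateau causes an exponential runtime [10, 9]. The journal version of [3] conjectures that this remains true with OR and subtree deletion [4, Section 3]. It points out that the large jumps of this operator obstruct the earlier negative drift argument. To the best of our knowledge, no lower bound beyond the coupon collector bound $\Omega(n\log n)$ has been proved in this setting.

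In this paper, we first show that one negated literal is enough. If $\bar x_1$ is added to the terminal set of [3], the runtime is exponential with constant probability for every size limit. For polynomial limits $\ell\ge cn$, where $c$ is a sufficiently large constant, the expected runtime is $(\kappa+o(1))^n$ with $3.51<\kappa<3.52$. This range includes linear limits for which [3] gives $O(n^2\log^2 n)$ without the extra terminal.

Afterwards we consider the setting of the conjecture, in which all negations are available. For polynomial or absent limits, we prove a lower bound of $2^n/n^{O(1)}$ that holds with probability $1-O(\log^2(n)/n)$, and hence in expectation. The introduction of [4] also phrases the conjecture in terms of overwhelming probability. We do not obtain an exponentially small failure probability.

Our main technique starts from the fact that an insertion is a step of Rémy's algorithm for generating uniform binary trees [11]. Subtree deletion also preserves uniformity among trees of equal size. The neutral subtrees of a program can thus be described by one sequence of weights. We combine these weights into measures on whole programs and compare probability flows locally, in the spirit of partial balance [7]. Large jumps cause no difficulty in this comparison.

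## 2 Preliminaries

Programs are ordered binary trees with gates from $F=\{\mathrm{AND},\mathrm{OR}\}$ and leaves from one of the terminal sets
$$L_1=\{x_1,\dots,x_n,\bar x_1\},\qquad L_n=\{x_1,\dots,x_n,\bar x_1,\dots,\bar x_n\}.$$
We write $|X|$ for the number of leaves of $X$, $S(X)$ for the set of inputs on which $X$ is true, and $\mathbf 1$ for the all-true input. The error of $X$ on the complete truth table of $\mathrm{AND}_n$ is
$$f(X)=|S(X)|+1-2\,[\mathbf 1\in S(X)].\tag{1}$$
A *contradiction* is a tree with $S(X)=\emptyset$. Its error is 1.

We use the algorithm of [3]. Each iteration draws a terminal $l$, a gate and one of the following three operations, all uniformly at random.

- **Insertion** replaces a uniformly chosen node $v$ by the gate, with children $v$ and $l$ in random order.
- **Deletion** chooses a node $v$ uniformly and replaces its parent by its sibling. Nothing happens if $v$ is the root.
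- **Substitution** replaces a uniformly chosen leaf by $l$.

The first iteration turns the empty tree into the leaf $l$. Afterwards, the offspring is accepted if it has at most $\ell$ leaves and its error is at most that of its parent. We write $\ell=\infty$ if there is no limit. The runtime $T$ is the number of iterations until the error is 0. By De Morgan duality, all our results also hold for the disjunction of $n$ variables.

The output of a tree is monotone in the value of each node. Hence AND insertions and deletions of a child of an OR can only shrink $S$. OR insertions and deletions of a child of an AND can only enlarge it.

The following lemma uses the moves from the upper bound in [3] to restart the process.

**Lemma 1.** *Let $n\ge2$. Every tree with more than $n$ leaves admits a deletion that reduces its size, does not enlarge $S$, and does not remove $\mathbf 1$ from $S$. If $n+2\le\ell<\infty$, then from any tree RLS-GP reaches an optimum or $X_0=x_1\wedge\bar x_1$ within five iterations with probability $\ell^{-O(1)}$.*

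*Proof.* If the tree contains an OR, delete one of its children, keeping a child that is true on $\mathbf 1$ if there is one. Otherwise the tree is a conjunction in which two leaves use the same variable. Delete one of them if they are equal, and any third leaf if they are complementary.

At most two such deletions make room for two leaves. Now insert $x_1$ and then $\bar x_1$ with an AND at the root, and delete the old tree. All these steps are accepted unless an optimum has been reached. ∎

**Theorem 2.** *For both terminal sets and $n+2\le\ell\le\mathrm{poly}(n)$, we have $E[T]=2^{O(n)}$.*

*Proof.* From $X_0$, the next $n-1$ iterations insert $x_2,\dots,x_n$ with ANDs, in some order, with probability at least $\prod_{i<n} i/(12n)=2^{-O(n)}$. Deleting $\bar x_1$ then gives an optimum. By Lemma 1, such an attempt can be repeated after polynomial expected time. ∎

## 3 A single negated literal

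**Theorem 3.** *There are constants $c$ and $\kappa$, with $3.51<\kappa<3.52$, such that RLS-GP with terminal set $L_1$ satisfies the following on $\mathrm{AND}_n$.*

1. *If $n\le\ell\le\infty$, then $T=2^{\Omega(n)}$ with probability $\Omega(1)$.*
2. *If $cn\le\ell\le\infty$, then $\Pr[T>(\kappa')^n]=\Omega(1)$ for every positive constant $\kappa'<\kappa$.*
3. *If $cn\le\ell\le\mathrm{poly}(n)$, then $E[T]=(\kappa+o(1))^n$.*

We first construct weights for neutral subtrees and use them to define $\kappa$. We then bound the probability of leaving the plateau from above, show that the plateau is entered early, and prove a matching bound from below.

Call $x_1$ and $\bar x_1$ *special*, and the other $N=n-1$ terminals *ordinary*. The *pattern* of a tree is obtained by replacing each ordinary label by a symbol $*$ that evaluates to true. By monotonicity, a tree is a contradiction exactly if its pattern is false for both values of $x_1$.

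The *plateau chain* $(Y_t)$ applies the mutation operator without a size limit and accepts exactly the contradictions. An *exit* is a satisfiable offspring with error at most 1. Started from a contradiction, RLS-GP follows the plateau chain until it generates an exit or reaches the size limit.

The patterns of the plateau chain form a Markov chain $P$. Define the *rate* of a move from $X$ as its probability multiplied by $3(2|X|-1)$. Then:

- each deletion has rate 1;
- an insertion with given node, gate and order has rate $1/4$ times the probability of its label;
- a substitution at a given leaf has rate between 1 and 2 times the probability of its label.

A label is special with probability $p=2/(n+1)$.

Given weights $W$ on patterns, the *flow* along an accepted move is its rate times the weight of its origin. Let $D(X)$ be the flow into $X$ minus the flow out of $X$. The measure $\nu(X)=(2|X|-1)W(X)$ satisfies
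$$(\nu P)(X)=\nu(X)+D(X)/3.\tag{2}$$

Let $C_m$ be the number of ordered binary trees with $m\ge1$ leaves, and put
$$B(r)=\sum_{m\ge1}C_mr^m=\frac{1-\sqrt{1-4r}}2,\qquad y=2-2B(r),\qquad \varphi=\frac{1+\sqrt5}2,\qquad r_0=\frac1{4\varphi}.$$
Equation (3) below balances the flows of a neutral subtree with $m$ leaves, with a slack controlled by $\delta$.

**Lemma 4.** *For all sufficiently small $|\delta|$, there are $r=r(\delta)$ and a sequence $(w_m)$ with $w_0=2$ such that, for all $m\ge1$,*
$$\frac m2w_{m-1}+2(2m-1)\sum_{j\ge1}C_jw_{m+j}=(4m-2-\delta-\delta|\delta|m)\,w_m\tag{3}$$
*and $3r^m\le w_m\le7mr^m$. Moreover, $\mu:=\sum_{m\ge1}C_mw_m=1+\delta+O(\delta^2)$. As $\delta\to0$, we have $r\to r_0$ and $w_m(\delta)\to w_m(0)$. For $\delta=0$, this is the only solution with $w_0=2$ and $\sum mC_m|w_m|<\infty$.*

*Proof.* For the sequence $(r^m)_{m\ge0}$, the left side of (3) minus the right side is
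$$r^m\big(m\,e(r)+y+\delta\big),\qquad\text{where } e(r)=\frac1{2r}-2y+\delta|\delta|.$$
At $\delta=0$ and $r=r_0$ we have $y=\varphi$, $e=0$, $ry'=-1/2$ and $re'=-\sqrt5$. Let $r(\delta)$ be the root of $e$ near $r_0$.

For $(3r^m)$, the difference is then $3r^m(y+\delta)>0$. Resetting $w_0$ to 2 subtracts $1/2$ from its value at $m=1$, which is close to $3/4$.

Applying $r\,\frac{d}{dr}$ shows that the difference for $(7mr^m)$ is $7r^m\big(m(y+\delta+re')+ry'\big)<0$. Resetting $w_0$ to 2 adds 1 to its value at $m=1$, which is close to $-1.21$.

Dividing the left side of (3) by the coefficient on the right defines a monotone map on sequences. We have shown that it moves $(3r^m)$ upwards and $(7mr^m)$ downwards. Its iterates from the former therefore converge to a solution between the two.

Next, multiply (3) by $C_m$ and sum over $m$. We have
$$(m+1)C_{m+1}=(4m-2)C_m,\qquad \sum_{i+j=m}2(2i-1)C_iC_j=(2m-2)C_m,$$
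so the left side becomes $w_0/2+\sum(4m-3)C_mw_m$. Hence $\sum(1-\delta-\delta|\delta|m)C_mw_m=1$, which gives the estimate for $\mu$.

For $\delta=0$, the same summation applied to the absolute difference of two solutions gives $\sum C_m|w_m-w'_m|\le0$. This proves uniqueness. By dominated convergence, every pointwise limit of our solutions along a sequence $\delta\to0$ solves (3) for $\delta=0$, so it equals $w(0)$. ∎

For a pattern $U$ whose leaves are all $*$, let $H(U)=2^{1-|U|}w_{|U|}$. Thus $\sum_UH(U)=\mu$. Let $a(U)$ be the number of leaves that have only AND ancestors. Let $a^+(U)\ge a(U)$ be the number of leaves that remain if every OR keeps only its left child. Define
$$A_\delta(z)=\sum_UH(U)z^{a(U)}.$$

As usual for AND/OR trees [1], we decompose at the root. The series $G=\sum_U2^{1-|U|}r^{|U|}z^{a(U)}$ and its analogue $G^+$ for $a^+$ are the least nonnegative solutions of
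$$G=zr+\tfrac12G^2+\tfrac12B^2,\qquad G^+=zr+\tfrac12(G^+)^2+\tfrac12G^+B.$$
The second equation has a finite solution at $z=2$ and $r=0.16>r_0$, where $B=0.2$. Consequently, for $z\le2$, small $|\delta|$ and $\lambda$ close to 1, the sums
$$\sum_UH(U)\lambda^{|U|}z^{a^+(U)}\tag{4}$$
are dominated termwise by one convergent series. In particular, $A_\delta(z)\to A_0(z)$ as $\delta\to0$.

**Lemma 5.** *The equation $A_0(z)=2$ has a unique positive solution $z_*$, and $1.824<z_*<1.825$. Hence*
$$\kappa:=\frac{z_*^{z_*}}{(z_*-1)^{z_*-1}}\in(3.51,3.52).$$

*Proof.* Let $\alpha=\varphi/\sqrt5<1$. For smooth $h$ on $[0,1]$, define
$$J[h]=\int_0^1v^{-\alpha-1}\big(h(v)-h(0)\big)\,dv-\frac{h(0)}\alpha.$$
This functional is continuous in the $C^1$ norm. It satisfies $J[v^i]=1/(i-\alpha)$ and $J[vh'-\alpha h]=h(1)$.

Parametrise $r$ by
$$u=\varphi^{-4}v,\qquad y=\frac{\varphi+u/\varphi}{1-u},\qquad r=\frac{y(2-y)}4.$$
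As $v$ runs from 0 to 1, $r$ runs from $r_0$ to 0. For a smooth function $\Phi(r)$, put $h=(1-u)\Phi$ and $I[\Phi]=J[h]$. The chain rule gives
$$(\tfrac12-2ry)\frac d{dr}=-(y^2-y-1)\frac d{dy}=-\sqrt5\,v\frac d{dv}.$$
Since $y=\varphi+\sqrt5u/(1-u)$, it follows that
$$(1-u)\big((\tfrac12-2ry)\Phi'+y\Phi\big)=-\sqrt5\,(vh'-\alpha h).$$

For $\Phi=r^m$ with $m\ge1$ we have $h(1)=0$, so $I[\frac m2r^{m-1}-(2m-1)yr^m]=0$. Also $I[1]<0$ and $|I[r^m]|=O(mr_0^m)$. By the uniqueness in Lemma 4, $w_m(0)=2I[r^m]/I[1]$, and therefore $A_0(z)=2I[G]/I[1]$.

As $G=1-\sqrt{1-2zr-B^2}$, the sign of $A_0(z)-2$ is that of $I[\sqrt{1-2zr-B^2}]$. Write
$$z=\frac12+\frac{\varphi^2\theta+\varphi^{-2}}{1+\theta},\qquad \sigma=\frac{\theta+\varphi^{-6}}2,\qquad d=\sigma-\varphi^{-6}.$$
Then $(1-u)^2(1-2zr-B^2)$ is a positive constant times
$$(1+\varphi^{-6}v)(1+\theta v)=(1+\sigma v)^2-d^2v^2.$$
For $0.39\le\sigma\le0.4$, the square root of this expression falls short of $1+\sigma v$ by between 1 and 1.02 times $d^2v^2/(2+2\sigma v)$. So $A_0(z)-2$ has the sign of
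$$\left(\frac\sigma{1-\alpha}-\frac1\alpha\right)-\xi\,\frac{d^2}2\sum_{i\ge0}\frac{(-\sigma)^i}{i+2-\alpha}\qquad\text{for some }\xi\in[1,1.02].$$
At both values of $\sigma$ below, the partial sums with five and six terms place the alternating series in $(0.646,0.649)$.

| $\sigma$ | $z$ | first term | subtracted term |
|---|---|---|---|
| 0.3920 | 1.8242… | $<0.0364$ | $>0.0365$ |
| 0.3925 | 1.8249… | $>0.0381$ | $<0.0376$ |

Since $A_0$ is continuous and strictly increasing, the claim follows. ∎

We now give weights to whole patterns. A *core* of $X$ is a set $K$ of nodes that is closed under taking parents, contains every special leaf and contains no $*$. The maximal subtrees outside $K$ are its *blocks*. A *tip* is a gate in $K$ whose children are both outside $K$. For $\varepsilon>0$, let
$$W(X,K)=4^{-\#\text{ANDs in }K}\;5^{-\#\text{ORs in }K}\;\varepsilon^{\#\text{special leaves}+\#\text{tips}}\prod_{\text{blocks }U}H(U),$$
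and let $W(X)=\sum_KW(X,K)$. Allowing non-minimal cores accounts for paths that were once protected from deletion by a special leaf which has since disappeared.

Let $Z$ be the total weight of all pairs $(X,K)$ with $K\neq\emptyset$, whether or not $X$ is a contradiction. It is the least nonnegative solution of
$$Z=2\varepsilon+\tfrac9{20}(\varepsilon\mu^2+2\mu Z+Z^2).$$
Hence $Z\le50\varepsilon$ for small $|\delta|$ and $\varepsilon$. For $\lambda$ close to 1, the same bound holds for the sum $Z_\lambda$ in which each weight is multiplied by $\lambda^{|X|}$.

**Lemma 6.** *Let $\delta>0$ be sufficiently small, let $\varepsilon$ be sufficiently small in terms of $\delta$, and let $n$ be sufficiently large. Then $D(X)\le0$ for every contradictory pattern $X$ with $|X|\ge4/\delta^2$.*

*Proof.* We extend the accepted moves to pairs $(X,K)$ by the following rules.

- A gate inserted at a node of $K$ joins $K$.
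- A new special leaf joins $K$ together with all its ancestors.
- A special leaf replaced by $*$ leaves $K$.
- Other new nodes are outside $K$, and other surviving nodes keep their status.

Then $D(X)$ is the sum over $K$ of the net flows into $(X,K)$.

Fix a pair with $m$ leaves, $s$ special leaves and $b$ blocks, so that $|K|=b+2s-1$. We express all flows as multiples of $W(X,K)$. The five groups below cover all incoming moves and count no outgoing move twice. The constants in the $O$-terms are absolute.

*(a) Moves at blocks.* Consider a block with $j$ leaves. All insertions and deletions at its nodes are accepted, which gives outflow $4j-2$.

Each of its leaves may have just been inserted, which gives inflow at most $(j/2)w_{j-1}/w_j$. The block may also have arisen from a larger block by a deletion. Summing over the $2j-1$ positions, the gate, the order and the deleted subtree gives inflow $2(2j-1)\sum_iC_iw_{j+i}/w_j$. By (3), the net flow is at most $-\delta-\delta^2j$.

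There is one exception. A one-leaf block inserted with an OR at a core node $v$ has insertion inflow up to $5/(4w_1)$ instead of $1/w_1$. The excess is less than 1, and we cancel it against the deletion of $v$, which is accepted because its parent is an OR. This group thus contributes at most $-\delta b-\delta^2(m-s)$.

*(b) Insertions at core nodes, and deletions of their sibling blocks.* Let $v\in K$. Deleting a block that was joined to $v$ by an AND gives inflow $\mu/2$. AND insertions at $v$ give outflow $1/2$.

Deleting a block that was joined to $v$ by an OR gives inflow $2\mu/5$, but only if the predecessor is a contradiction. In that case inserting $*$ with an OR at $v$ is accepted, which gives outflow $(1-p)/2\ge2\mu/5$. This group contributes at most $|K|(\mu-1)/2\le\delta(b+2s)$.

*(c) Outflow by removing special leaves.* Let $k$ be the number of ORs with both children in $K$. Deleting their children gives outflow $2k$.

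For each value of $x_1$, descend from the root, following one false child at each AND and both children at each OR. Every false node lies in $K$, so we reach at most $k+1$ leaves. These leaves alone make the tree false. Hence at least $s-2k-2$ special leaves can be replaced by $*$, each at rate at least $1/2$. The outflow of this group is at least $s/2-1$.

For small $\delta$, groups (a) to (c) together contribute at most $1-\delta^2m$.

*(d) Inflow by other deletions and by relabelling special leaves.* There are four cases.

- Deleting a core node whose sibling is a core node contributes at most $\frac9{10}Z$ per node of $K$.
- Deleting the sibling of a block contributes at most $\frac9{10}(\varepsilon\mu+Z)$ per block.
- Replacing a special leaf by $*$ contributes at most $4\varepsilon/w_1$ per block.
- Exchanging the two special labels contributes at most $p$ per special leaf.

The second and third bounds must be divided by $\varepsilon$ if the block is now a child of a tip. The total is $O((\varepsilon+p)m+\#\text{tips})$.

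*(e) Inflow by creating a special leaf $x$.* An insertion at a core node contributes $O(p/\varepsilon)$.

Otherwise $x$ was inserted or substituted into a block $U'$. This block has become a subtree $V$ whose only special leaf is $x$. The core nodes of $V$ form a path to $x$, with $d$ gates and $d$ adjacent blocks. The predecessor is determined by $x$, $d$ and the type of operation.

Lemma 4 gives $H(U)\ge6(r/2)^{|U|}$, so $V$ contributes a factor of at least $\varepsilon(6/5)^d(r/2)^{|V|-1}$ to $W(X,K)$. It also gives $H(U')\le14|V|(r/2)^{|V|-1}$. An additional tip in the predecessor only lowers its weight. The inflow is therefore $O\big((p/\varepsilon)|V|(5/6)^d\big)$.

Sum over $d$, bounding $|V|$ by the size of the largest subtree whose only special leaf is $x$. These subtrees are disjoint for different $x$, so this group contributes $O(pm/\varepsilon)$.

For small $\varepsilon$ and large $n$, the net flow into $(X,K)$ is thus at most
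$$W(X,K)\big(1-\delta^2m/2+O(\#\text{tips})\big).$$

It remains to average over $K$, chosen with probability $W(X,K)/W(X)$. Without its power of $\varepsilon$, each weight lies between $M^{-m}$ and $M^m$ for an absolute constant $M$. There are at most $2^m$ cores, and the smallest one has no tips. Hence $E[\varepsilon^{-\#\text{tips}}]\le(2M^2)^m$. Jensen's inequality gives $E[\#\text{tips}]=O(m/\log(1/\varepsilon))$. For small $\varepsilon$ we obtain $D(X)\le W(X)(1-\delta^2m/4)$. ∎

We can now bound the probability of leaving the plateau. We use $\binom{zN}N=\prod_{j=1}^N(j+(z-1)N)/j$ for real $z>1$.

**Lemma 7.** *For every $z\in(1,z_*)$, there are constants $M>1$ and $\lambda_0>1$ such that the following holds for large $n$. If the plateau chain starts from a contradiction with $k\le n/3$ leaves, then for every $t$,*
$$E[\lambda_0^{|Y_t|}]\le M^k,\qquad \Pr[\text{the offspring of }Y_t\text{ is an exit}]\le M^kn^2\binom{zN}N^{-1}.$$

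*Proof.* We will choose $\delta>0$ and $\lambda>1$ in terms of $z$, and then $\varepsilon$. The measure $\nu$ does not depend on $n$ and satisfies $\nu(X)\ge2^{-O(|X|)}$. For a suitable constant $M_0$, we claim that
$$\Pr[Y_t\text{ has pattern }X]\le M_0^k\,\nu(X)\qquad\text{for all }t\text{ and }X.\tag{5}$$
The right side is at least 1 for the initial pattern and for all patterns with fewer than $4/\delta^2$ leaves. For the other patterns, (5) follows by induction from (2) and Lemma 6. Since $Z_\lambda<\infty$, the first claim holds with $\lambda_0=\sqrt\lambda$.

Fix any core of $Y_t$. Call a block *hidden* if it lies below a core node whose parent is an OR and whose sibling is a block. Call it *exposed* otherwise. A tree over positive literals *forces* $x_j$ if it is false when $x_j$ alone is false.

An exit can only come from a mutation at a core node. Such a mutation replaces the value $v$ of that node by $v\vee l$, by true, or by $l$. Let $x_j\ne l$ be an ordinary variable that no exposed block forces, and compare $\mathbf 1$ with the input in which only $x_j$ is false. All exposed blocks are true on both inputs, and they mask the hidden ones. The offspring therefore has the same value on both inputs. An exit is true on $\mathbf 1$ and on at most one other input. So *the exposed blocks must force all but at most two ordinary variables*.

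Condition on all random choices up to time $t$, except for which ordinary variable was drawn in each iteration. This determines the pattern. The ordinary labels drawn since the start remain independent and uniform.

We only track the at least $N-k$ ordinary variables that are absent from the initial tree. Give the inherited ordinary leaves independent uniform labels as well. By monotonicity, every tracked variable that was forced remains forced.

Let
$$\psi(i)=\prod_{j=1}^i\frac j{j+(z-1)N},$$
and reveal the exposed blocks one at a time, evaluating $\psi$ at the number of tracked variables not yet covered. Covering one uniformly chosen ordinary variable multiplies the expectation of $\psi$ by at most $z$, since
$$\Big(1-\frac iN\Big)\psi(i)+\frac iN\psi(i-1)=z\,\psi(i)\qquad(i\ge1).$$
Covering the variables forced by a block $U$ multiplies it by at most
$$\zeta(U)=\min\big\{z^{a^+(U)},\;z^{a(U)}+|U|^2z^{|U|}/N\big\}.$$
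For the first bound, note that each forced variable occurs among the leaves counted by $a^+(U)$. For the second, if all labels in $U$ differ, only the labels of the leaves counted by $a(U)$ are forced. Each pair of leaves has equal labels with probability $1/N$, and conditional on this the factor is at most $z^{|U|}$.

By Markov's inequality, the conditional probability of an exit is at most
$$\frac{\psi(N-k)}{\psi(2)}\prod_{U\text{ exposed}}\zeta(U)\le3^kn^2\binom{zN}N^{-1}\prod_{U\text{ exposed}}\zeta(U).$$
This holds for every core. By (5) and $2m-1=O(\lambda^m)$, it suffices to show that
$$Z'=\sum_{X,\,K\ne\emptyset}W(X,K)\lambda^{|X|}\prod_{U\text{ exposed}}\zeta(U)=O(1).$$

Let $\hat A=\sum_UH(U)\lambda^{|U|}\zeta(U)$. By the domination in (4), $\hat A\to A_0(z)<2$ as $\delta\to0$, $\lambda\to1$ and $n\to\infty$. Fix $\delta$ and $\lambda$ so that $\hat A\le2-\eta$ for a constant $\eta>0$ and all large $n$. Decomposing at the root shows that $Z'$ is the least nonnegative solution of
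$$Z'=2\varepsilon\lambda+\tfrac9{20}\big(\varepsilon\hat A^2+Z'^2\big)+\tfrac12\hat AZ'+\tfrac25\hat AZ_\lambda.$$
The linear coefficient is at most $1-\eta/2$, and the constant term is $O(\varepsilon)$. Hence $Z'=O(\varepsilon/\eta)$ for small $\varepsilon$. ∎

Next we show that the plateau is entered early enough for the factor $M^k$ to be harmless.

**Lemma 8.** *For $n\le\ell\le\infty$ and every constant $\gamma>0$, RLS-GP with $L_1$ reaches a contradiction within $\gamma n$ iterations with probability $\Omega(1)$.*

*Proof.* We may assume that $\gamma$ is small. Conditional on not drawing $\bar x_1$, the run is that of RLS-GP with the $n$ positive literals, in which $f=|S|-1$. We analyse this run first.

Call a leaf *good* if its variable occurs only once and is forced by the tree. For a tree with $m$ leaves, of which $g$ are good, let $R=\max\{0,(2g-1)/(2m-1)\}$. Initially $R=1$. At least $2g-1$ nodes have a good leaf in their subtree. Making such a node false makes the tree false on all inputs. Inserting $l$ there with an AND thus produces a tree equivalent to $X\wedge l$.

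Suppose that the drawn variable does not occur in the tree. We claim that $g$ does not decrease and that $R$ does not decrease in expectation. For the second claim we may assume $g\ge1$.

- An AND insertion preserves all good leaves and creates another with probability at least $R$. The new expectation of $R$ is at least $(2g-1+2R)/(2m+1)=R$.
- A substitution preserves the other good leaves. If the substituted leaf was good, it remains good.
- Accepted deletions and OR insertions do not enlarge $S$, so they preserve all good leaves. An OR insertion at $v$ is accepted only if making $v$ true leaves the function unchanged. Then $v$ is not the root, and deleting $v$, which is twice as likely, is also accepted. The insertion raises $m$ by one and the deletion lowers it by at least one, so their combined effect on $E[R]$ is nonnegative.

The drawn variable occurs in the tree with probability at most $m/n$. In that case $g$ drops by at most 2 and $R$ by at most $4/m$. Hence $E[1-R_t]\le4t/n$, and for $t\le\gamma n$,
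$$E[g_{t+1}-g_t]\ge E[R_t]/6-O(\gamma)\ge1/7.$$
It follows that $E[g_tR_t]\ge t/7-4t^2/n\ge t/8$. By symmetry between the variables,
$$E\big[R_t\cdot[x_1\text{ labels a good leaf}]\big]\ge t/(8n).$$

In the actual run, $\bar x_1$ is therefore first drawn in iteration $t+1$, and creates a contradiction, with probability at least
$$\Big(1-\frac1{n+1}\Big)^t\cdot\frac t{8n}\cdot\frac1{6(n+1)}.$$
The contradiction is accepted because its parent is too small to be optimal. Summing over $t\le\gamma n-1$ gives $\Omega(\gamma^2)$. ∎

For the matching bound, we change the sign of $\delta$.

**Lemma 9.** *Let $z\in(z_*,2)$ be constant, and start the plateau chain from $X_0$. For some $t=O(n)$, with probability $\Omega\big(1/\binom{zN}N\big)$, deleting a suitable leaf of $Y_t$ gives an optimum.*

*Proof.* Let $P^\circ$ be the chain of patterns conditional on drawing only ordinary variables. Its states have exactly two special leaves, $x_1$ to the left of $\bar x_1$, and both have only AND ancestors. Every such pattern can be reached from $X_0$ by insertions.

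Give each state the weight of its smallest core, with $\varepsilon=1$ and a small $\delta<0$. A state is described by three lists of blocks, one for each segment of the core. Each list entry has total weight $\mu/2<1$, so by (4) the measure $\nu$ has finite mass.

The only flows are those of group (a), without its exception, and the AND part of group (b) in Lemma 6. The expressions given there are now exact. Since $|K|=b+3$ and $\mu-1\ge-2|\delta|$,
$$\frac{D(X)}{W(X)}=|\delta|b+\delta^2(m-2)+(b+3)\frac{\mu-1}2\ge\delta^2(m-2)-3|\delta|.$$
By (2), $\nu P^\circ\ge(1+\delta^2/12)\nu$ outside a finite set of patterns that does not depend on $n$. Let $\nu_0$ be the restriction of $\nu$ to this set, and let $\rho=1/(1+\delta^2/12)$. Iterating $\nu\le\nu_0+\rho\,\nu P^\circ$ gives
$$\nu\le\sum_{t\ge0}\rho^t\,\nu_0(P^\circ)^t.\tag{6}$$

Let $\pi(X)$ be the probability that, under independent uniform labels, the $*$-leaves with only AND ancestors contain all $N$ ordinary variables. If they do, deleting $\bar x_1$ gives an optimum. When there are $j$ such leaves, $\pi(X)=\Pr[\tau\le j]$, where $\tau$ is the coupon collector time for $N$ coupons.

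Consider only the states in which the two special leaves are siblings. Those with a given $j$ have total weight $u_j/4$, where
$$\sum_ju_jx^j=\frac1{1-A_\delta(x)/2}.$$
For small $|\delta|$, there is $z_\delta\in(1,z)$ with $A_\delta(z_\delta)=2$. Then $u_jz_\delta^j$ is the expected number of visits to $j$ of a random walk from 0 whose steps have generating function $A_\delta(z_\delta x)/2$.

These steps are nonnegative integers, have finite mean, and equal 1 with positive probability. By the renewal theorem [6, Chapter XIII], the expected number of visits to $j$ tends to the reciprocal of the mean step. It is also positive for every $j$. Hence $u_j=\Omega(z^{-j})$, and
$$\sum_X\nu(X)\pi(X)=\Omega\big(E[z^{-\tau}]\big),\qquad E[z^{-\tau}]=\prod_{i=1}^N\frac{i/N}{z-1+i/N}=\binom{zN}N^{-1}\ge4^{-n}.$$

Multiply (6) by $\pi$ and sum over all states. For a large constant $M$, the terms with $t>Mn$ contribute $o(4^{-n})$. The remaining coefficients $\rho^t\nu_0(X)$ have bounded sum. So for some start in the finite set and some $t\le Mn$, the expectation of $\pi$ after $t$ steps is $\Omega\big(1/\binom{zN}N\big)$.

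Reaching this start from $X_0$ in a fixed number of steps costs a constant factor in probability. So does drawing only ordinary variables for $O(n)$ iterations. ∎

*Proof of Theorem 3.* Let $M_1$ and $\lambda_1$ be the constants of Lemma 7 for $z=3/2$. By Lemma 8, for any small constant $\gamma>0$, the run reaches a contradiction with at most $\gamma n$ leaves with probability $\Omega(1)$.

(1) An exit depends on at least $n-1$ variables. Thus RLS-GP follows the plateau chain while the tree has fewer than $n-2$ leaves. For small $\gamma$,
$$\Pr[|Y_t|\ge n-2]\le M_1^{\gamma n}\lambda_1^{2-n}=2^{-\Omega(n)}.$$
A union bound over $t$ proves the claim.

(2) Choose $c\ge2$ with $M_1\lambda_1^{-c}\le1/5$. From every start allowed in Lemma 7,
$$\Pr[|Y_t|\ge cn-1]=O(5^{-n}).\tag{7}$$
By Stirling's formula, $\binom{zN}N$ equals $\big(z^z/(z-1)^{z-1}\big)^n$ up to polynomial factors. Choose $z<z_*$ for which this base exceeds $\kappa'$. Then choose $\gamma$ so small that the base exceeds $M^\gamma\kappa'$, where $M$ is the constant of Lemma 7 for $z$. With probability $1-o(1)$, the next $(\kappa')^n$ iterations neither generate an exit nor reach the size limit.

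(3) The lower bound follows from part (2). For the upper bound, fix $z\in(z_*,2)$ and start from $X_0$. By Lemma 9 and (7), with probability $\Omega\big(1/\binom{zN}N\big)$ the event of Lemma 9 occurs while all trees have fewer than $cn-1$ leaves.

In this case RLS-GP either reaches $Y_t$ or accepts an exit earlier. Either tree is at most one mutation from an optimum: a non-optimal exit is repaired by inserting, with an AND at the root, a variable that is false on its wrong input. Restarting by Lemma 1 gives $E[T]\le n^{O(1)}\binom{zN}N$. As $z$ may be arbitrarily close to $z_*$, the claim follows. ∎

## 4 All negated literals

With the terminal set $L_n$, there are many kinds of contradictions and the patterns of Section 3 are no longer available. The problem is now symmetric under negating variables, which allows a needle-in-a-haystack argument as in black-box complexity [5].

**Theorem 10.** *Let $\ell=\infty$ or $n+2\le\ell\le\mathrm{poly}(n)$. With probability $1-O(\log^2(n)/n)$, RLS-GP with terminal set $L_n$ needs at least $2^n/n^{O(1)}$ iterations on $\mathrm{AND}_n$. For these polynomial limits, $E[T]=2^{\Theta(n)}$.*

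By symmetry, we may replace $\mathbf 1$ in (1) by a uniformly random input $\mathbf a$. We will show that selection reveals little about $\mathbf a$ after a logarithmic number of iterations.

The *blind process* accepts an offspring $X'$ of $X$ exactly if $|X'|\le\ell$ and $|S(X')|\le|S(X)|$. An iteration *touches* $\mathbf a$ if $S(X')=\{\mathbf a\}$, or if RLS-GP with target $\mathbf a$ would make a different acceptance decision.

**Lemma 11.** *Let $n+2\le\ell\le\infty$. Started from $X$, the blind process touches at most $\Lambda|S(X)|+3\tau$ inputs in expectation during $\tau$ iterations. Here $\Lambda=16$ if $\ell=\infty$, and $\Lambda=O(\ell^2)$ otherwise.*

*Proof.* Let $S$ and $S'$ be the satisfying sets of parent and offspring. By (1), the decisions differ only if $\mathbf a\in S\triangle S'$ and the sizes of the two sets differ by at most 2. For insertions and deletions the sets are nested, so at most three inputs are touched.

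For a leaf $u$, let $Q_u\subseteq S$ consist of the inputs on which the tree becomes false when $u$ is made false. A substitution at $u$ has $S\setminus S'\subseteq Q_u$, so it touches at most $2|Q_u|+3$ inputs. Let $q_t$ be the average of $|Q_u|$ over the leaves at time $t$. The expected number of touched inputs is at most $3\tau+\frac23\sum_tE[q_t]$.

The quantity $|S|$ never increases. Suppose that $\ell=\infty$. An AND insertion at some leaf has probability at least $1/12$. At the leaf $u$, it removes half of $Q_u$ from $S$ in expectation. Hence $|S|$ drops by at least $q_t/24$ in expectation, and $\sum_tE[q_t]\le24|S(X)|$.

Suppose that $\ell<\infty$. With probability $\Omega(\ell^{-2})$, two iterations perform the deletion of Lemma 1 if it is needed, followed by an AND insertion at the root. This insertion halves $|S|$ in expectation. So $E[|S|]$ shrinks by a factor $1-\Omega(\ell^{-2})$ every two iterations. Since $q_t$ is at most the current value of $|S|$, we get $\sum_tE[q_t]=O(\ell^2)|S(X)|$. ∎

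*Proof of Theorem 10.* Let $t_1=\lceil c_1\log n\rceil$ and $t_2=\lceil c_2\log n\rceil$, where $c_1$ and then $c_2>c_1$ are large constants. With probability $1-O(\log^2(n)/n)$, the first $t_2$ terminals drawn use distinct variables. Conditional on this, their signs remain independent and uniform.

During these iterations the tree is a conjunction of $j_t$ literals. Indeed, every insertion or non-root deletion changes $|S|$ by more than 2, so among these exactly the AND insertions are accepted. Thus $j_t-1$ is binomial with parameters $t-1$ and $1/6$. Let $k_t$ be the number of literals that are false on $\mathbf a$. A substitution can only be rejected if $k_t=0$. Whenever $k_t>0$, RLS-GP therefore decides like the blind process.

Insertions increase $k_t$ with probability $1/12$. If $k_t>0$, substitutions increase it with probability $(1-k_t/j_t)/6$ and decrease it with probability $k_t/(6j_t)$. They can raise the expectation of $2^{-k_t}$ only if $k_t>j_t/3$. Hence
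$$E[2^{-k_{t+1}}]\le\tfrac{23}{24}E[2^{-k_t}]+\tfrac16E[2^{-j_t/3}]\le\tfrac{23}{24}E[2^{-k_t}]+0.97^{t-1}.$$
It follows that $\Pr[k_t=0]=O(0.97^t)$. By union and Chernoff bounds, with probability $1-O(1/n)$ we have $k_t>0$ for all $t\in[t_1,t_2]$, and $j_{t_2}\ge t_2/7$.

There are at most $2^{t_1}$ sequences of acceptance decisions for the first $t_1$ iterations. For each of them, consider the process that uses the same random choices as our run, follows this sequence, and is blind afterwards. All these processes are independent of $\mathbf a$.

On the events above, the actual run coincides up to time $t_2$ with one of these processes, for which $|S|\le2^{n-t_2/7}$ at that time. It continues to coincide with it, and generates no optimum, until $\mathbf a$ is touched. Applying Lemma 11 from time $t_2$ gives
$$\Pr[T\le\tau]\le O(\log^2(n)/n)+2^{t_1}\big(\Lambda2^{-t_2/7}+3\tau2^{-n}\big).$$
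For large $c_2$ and $\tau=2^{n-t_1}/n$, the second term is $O(1/n)$. The upper bound on $E[T]$ is Theorem 2. ∎

## 5 Conclusion

On the complete truth table of $\mathrm{AND}_n$, RLS-GP tolerates a superfluous OR but not a single superfluous negated literal. With one such literal and a sufficiently large polynomial size limit, its expected runtime is $(\kappa+o(1))^n$ with $\kappa=3.51\ldots$. With all negations and a polynomial or absent limit, it needs $2^n/n^{O(1)}$ iterations with high probability. The polynomial bound of [3] therefore cannot be extended to either terminal set.

Several questions remain open. We have not determined the base for limits close to $n$ or for the terminal set $L_n$, and our upper bounds require a size limit. It would also be interesting to know whether the failure probability in Theorem 10 can be made exponentially small.
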